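# Port-Hamiltonian systems with a moving interface can be ill-posed below Lipschitz regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two systems of two conservation laws, with passive boundary conditions and a stationary passive interface, are well-posed for all bounded coercive energy densities. We show that this fails when the interface moves, even at an arbitrarily small constant speed and for diagonal, time-independent densities. For every such speed and every interface relation $f_I=re_I$ with $r\ge0$, we construct densities, Hölder continuous of every order below one, for which nonzero piecewise continuous solutions start from the zero state. For subsonic $\mathcal C^2$ motions, the $L^2$ energy estimate holds if the densities are Lipschitz, and we prove that no weaker modulus of continuity suffices. For generic diagonal densities in a little Hölder space of exponent below $1/2$, an algebraic condition decides, apart from borderline cases, which of these motions admit the estimate.

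## 1. Introduction

A linear port-Hamiltonian system on an interval has the form
$$\partial_t x=P_1\partial_z(\mathcal Qx),$$
where the matrix function $\mathcal Q$ defines the energy density. One strength of the theory is that well-posedness follows from passivity. The generation theorem [1, Theorem 7.2.4] only requires $\mathcal Q$ to be bounded and coercive.

Diagne and Maschke [2] extended the formalism to two systems separated by a moving interface. Kilian, Maschke, Mironchenko and Wirth [3] analyzed the stationary case. They imposed the relation $f_I=re_I$ on the interface port variables and proved, for coercive $\mathcal Q^\pm\in L^\infty$, that the system generates a contraction semigroup exactly when $r\geq0$ and the boundary conditions are passive. They proposed this as a starting point for moving interfaces, with passivity as a possible route. In [4] they obtained Kato stability of the frozen generators for $r=0$ and a class of diagonal $\mathcal C^1$ densities, and left the generation of an evolution family open.

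**Contribution.** We study the transmission problem in which the conservation laws hold on either side of the moving interface and the relations of [3] hold on it. The densities are diagonal, and the motions are $\mathcal C^2$ and subsonic.

* For every $r\ge0$ and every constant speed $v\in(0,1)$, uniqueness fails for some densities with modulus of continuity $O(s|\log s|^3)$ (Theorem 5).
* The energy estimate holds for Lipschitz densities (Proposition 2). For every weaker modulus of continuity, it fails for one pair of densities and all $r\geq0$ at once (Theorem 8). Both counterexamples can be adapted to any non-constant motion (Corollary 9).
* The estimate holds for all continuous densities if the moving interface is always *strictly passive*. For generic densities in a little Hölder space of exponent below $1/2$, it fails for every motion that is ever *active* (Theorem 10). These two algebraic conditions are complementary, apart from borderline cases that include instants of rest.

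The mechanism is the following. An oscillation of the density reflects waves of one frequency back to the interface. The interface shifts their frequency by the Doppler effect and amplifies them, and a second oscillation returns the shifted waves. Below Lipschitz regularity, arbitrarily many of these cycles fit into a bounded time interval.

Several ingredients are known. Trapping and frequency conversion of light at a front moving through a periodic medium were described by Reed, Soljačić and Joannopoulos [5]. Our envelope equations are the coupled-wave equations of Bragg reflection [6]. Resonant non-Lipschitz coefficients were used to destroy well-posedness and uniqueness when they depend on time [7, 8], and observability when they depend on space [9]. The use of Baire's theorem for such examples follows Ghisi and Gobbino [10]. In our setting the rough coefficients do not depend on time, and they are harmless while the interface rests. A rough medium in rigid subsonic translation is harmless too [11]. The obstruction comes from the relative motion of interface and medium.

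**Structure of the paper.** Section 2 describes the model and proves the positive results. Section 3 treats uniqueness and Section 4 the energy estimate. Section 5 applies the results to acoustic waveguides, and Section 6 concludes.

*Notation.* We write $\|\cdot\|$ for the $L^2$ norm in $z$, and $J:=-P_1=\begin{bmatrix}0&1\\1&0\end{bmatrix}$. "Piecewise" means on each side of the interface, up to and including the interface. Derivatives are taken on each side separately. We omit the superscript $\pm$ in formulas valid on both sides. Functions may be complex-valued; real examples are obtained from real and imaginary parts.

## 2. Port-Hamiltonian Systems with a Moving Interface

### 2.1. Model Description

Let $a<0<b$. A *medium* is a pair of continuous, positive, diagonal matrix functions $H^\pm=(\mathcal Q^\pm)^{-1}$ on $[a,b]$. We write
$$H=n\operatorname{diag}(e^{-2\phi},e^{2\phi}),$$
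so that $1/n$ is the wave speed. A *motion* is a function $l\in\mathcal C^2([0,T],(a,b))$. It is *subsonic* if $|\dot l(t)|\,n^\pm(l(t))<1$ for all $t$.

In terms of $w=\mathcal Q^\pm x$, the conservation laws read
$$\mathcal Lw:=H^\pm(z)\partial_tw+J\partial_zw=0,\qquad \pm(z-l(t))>0. \tag{1}$$
Let $\operatorname{tr}w=(w(l(t)^-,t),w(l(t)^+,t))$. For $r\ge0$, the interface relations of [3] are
$$\operatorname{tr}w\in\mathcal I_r:=\{(\xi^-,\xi^+)\in\mathbb C^2\times\mathbb C^2\mid \xi_2^-=\xi_2^+=r(\xi_1^--\xi_1^+)\}. \tag{2}$$
At $a$ and $b$ we impose any passive linear boundary conditions, that is, conditions implying $[w^*Jw]_a^b\ge0$. Our counterexamples vanish near $a$ and $b$, so this choice does not matter.

A *solution* is a piecewise continuous function satisfying (1) in distributions on each side, and the interface and boundary conditions pointwise. If $l$ is constant, mollification in time shows that solutions have nonincreasing energy and are therefore unique. We do not require $x\in\mathcal C^1([0,T],L^2)$, since this would exclude every state with a moving jump.

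We say that the *energy estimate* holds if there is a $C$ such that
$$\|w(t)\|\le C\Big(\|w(s)\|+\int_s^t\|\mathcal Lw(t')\|\,dt'\Big) \tag{3}$$
for all $0\le s<t\le T$ and all piecewise $\mathcal C^1$ functions $w$ on $[a,b]\times[s,t]$ that satisfy the interface and boundary conditions. This is necessary for the existence of a bounded evolution family that represents such functions by the variation of constants formula.

### 2.2. Balance Equations

Introduce Riemann variables $u$ and transport operators by
$$w=G(\phi)u,\qquad G(\phi)=\begin{bmatrix}e^\phi&e^\phi\\ e^{-\phi}&-e^{-\phi}\end{bmatrix},\qquad X_1=n\partial_t+\partial_z,\quad X_2=n\partial_t-\partial_z.$$
For Lipschitz $\phi$, one computes
$$\tfrac12G^\top\mathcal Lw=(X_1u_1+\phi'u_2,\;X_2u_2-\phi'u_1)^\top. \tag{4}$$
For an interface velocity $v$, put $d_1=1-nv$, $d_2=1+nv$ and
$$F(\xi):=\xi^*(J-vH)\xi,\qquad\text{so that}\quad F(Gu)=2(d_1|u_1|^2-d_2|u_2|^2).$$
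On the side $\pm$, the interface contributes $\pm F^\pm(\xi^\pm)$ to $\frac d{dt}\int w^*Hw\,dz$, where $\xi=\operatorname{tr}w$. On $\mathcal I_r$ we have
$$(\xi^+)^*J\xi^+-(\xi^-)^*J\xi^-=-2r|\xi_1^--\xi_1^+|^2. \tag{5}$$
The total contribution is thus the dissipation (5) plus $v$ times the jump of the energy density, as in [2].

By (5), the outgoing variables $u_2^-,u_1^+$ are bounded by the incoming variables $u_1^-,u_2^+$. Since $\dim\mathcal I_r=2$, condition (2) prescribes the former as linear functions of the latter. For a smooth medium and subsonic $l(t)=vt$, we therefore have a standard noncharacteristic hyperbolic problem in the variable $|z-vt|$. We use the following classical facts, see [12]. This problem is well-posed in $L^2$, obeys Duhamel's formula and has finite propagation speed. Its solution is piecewise smooth if the data, including a source in (1) and an inhomogeneity in (2), are piecewise smooth and vanish near the initial point of the interface.

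A *parameter* is a tuple $\pi=(H^-,H^+,v,r)$ with constant positive diagonal matrices $H^\pm$, $|v|n^\pm<1$ and $r\ge0$. We call it

* *strictly passive* if $\beta^+F^+(\xi^+)-\beta^-F^-(\xi^-)$ is negative definite on $\mathcal I_r$ for some $\beta^\pm>0$;
* *active* if there is a real $\xi\in\mathcal I_r\setminus\{0\}$ such that, on each side, either $\pm F^\pm(\xi^\pm)>0$ or $\xi^\pm=0$.

A motion has one of these properties at time $t$ if $(H^-(l(t)),H^+(l(t)),\dot l(t),r)$ has it. By (5), an active parameter has $v\ne0$. For $v\ne0$, define the nonempty bounded open intervals
$$I^\pm:=\{p\in\mathbb R\mid 2p>|v|(H^\pm_{11}p^2+H^\pm_{22})\}.$$

**Lemma 1.** *Let $v\neq0$.*

*(i) If $r=0$, then $\pi$ is active.*

*(ii) If $r>0$ and $v>0$, then $\pi$ is strictly passive when $\overline{I^+}+1/r\subset I^-$, and active exactly when $I^++1/r\not\subset\overline{I^-}$. For $v<0$, the same holds with $I^+$ and $I^-$ exchanged.*

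*(iii) At least one of the velocities $\pm v$ is active. Both are active if $H^+=H^-$.*

*Proof.* For (i), take $\xi=((1,0),0)$ if $v>0$ and $\xi=(0,(1,0))$ if $v<0$.

For (ii), the reflection $w(z,t)\mapsto\operatorname{diag}(1,-1)w(-z,t)$ exchanges the sides and preserves (2), so we may assume $v>0$. A real $\xi\in\mathcal I_r\setminus\{0\}$ has $\xi^\pm\ne0$. If $\xi_2^\pm=0$, then $F^+(\xi^+)<0$. Otherwise $\xi$ is a multiple of $((p+1/r,1),(p,1))$. Since $F^\pm((p,1))>0$ exactly for $p\in I^\pm$, the criterion for activity follows.

If $\overline{I^+}+1/r\subset I^-$, then $F^+\ge0$ implies $F^->0$ for nonzero real $\xi\in\mathcal I_r$, and $F^+$ takes a positive value. For two real quadratic forms with these properties, the S-lemma [13] gives a $\beta\geq0$ with $F^--\beta F^+$ positive definite. We may increase $\beta$ slightly to make it positive.

For (iii), let $r>0$. If neither velocity were active, (ii) would give $\sup I^++2/r\le\sup I^+$. The last claim also follows from (ii). ∎

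### 2.3. Sufficient Conditions for the Energy Estimate

The next result uses standard weighted energies.

**Proposition 2.** *For a subsonic motion, the energy estimate holds if (i) the medium is Lipschitz, or (ii) the motion is strictly passive at all times.*

*Proof.* We use positive, piecewise $\mathcal C^1$ weights that equal $1$ near $a$ and $b$.

In case (i), let $E=\int n(\beta_1|u_1|^2+\beta_2|u_2|^2)\,dz$. At the interface, give the incoming variables weight $1$ and the outgoing variables a small weight. The interface terms in $\dot E$ are then nonpositive, and the zero order terms in (4) are bounded.

In case (ii), the suitable pairs $(\beta^-,\beta^+)$ at a given time form a convex set, and each remains suitable at nearby times. A partition of unity gives suitable smooth functions $\beta^\pm(t)$. Let $E=\int\beta\, w^*Hw\,dz$, where $\beta$ has the traces $\beta^\pm(t)$. No derivative of $H$ occurs in $\dot E$.

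In both cases $\dot E\le CE+C\sqrt E\,\|\mathcal Lw\|$, and Grönwall's lemma gives (3). ∎

## 3. Failure of Uniqueness

In this section $l(t)=vt$ with $0<v<1$ and $vT<b$. We write $y=z-vt$.

### 3.1. The Medium

Let $D=(1+v)/(1-v)$ and $\lambda_k=D^k$. On the left, take $n^-=1$ and
$$\phi^-(z)=-\sum_{k\ge1}\frac{k^2}{\lambda_k}\sin(2\lambda_kz). \tag{6}$$

If $r>0$, choose $\rho\in(D^{-1/2},1)$ so close to $1$ that
$$\Phi(s)=\frac12\log\Big(\frac{1+\rho}{1-\rho}e^{2s}-\frac1r\Big),\qquad \tau(s)=(1-\rho)e^{\Phi(s)-s}$$
are smooth for $|s|\le\sum k^2/\lambda_k$. Put $\phi^+=\Phi(\phi^-)$. The constant $n^+\in(0,1)$ will be small, and we choose it so that
$$\frac{n^+(1-v)}{1-n^+v}\notin D^{\mathbb Z}. \tag{7}$$
Direct substitution shows that
$$\Xi(s):=\big(G(s)(1,\rho)^\top,\;G(\Phi(s))(\tau(s),0)^\top\big)\in\mathcal I_r. \tag{8}$$

If $r=0$, take $H^+=H^-$, $\rho=1$, $\Phi(s)=s$ and $\tau=0$. Then (8) still holds. The two sides are decoupled, and all waves below are taken to vanish on the right.

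Let $\phi_k^-$ be the $k$-th partial sum of (6), let $\phi_k^+=\Phi(\phi_k^-)$, and let $\mathcal L_k$ be the operator (1) for this smooth medium. We write $O^*(x_k)$ for a quantity bounded uniformly by $Ck^Cx_k$. Then
$$\phi-\phi_k=O^*(\lambda_k^{-1}),\qquad \phi_k'=O^*(1),\qquad\phi_k''=O^*(\lambda_k). \tag{9}$$
Splitting (6) where $\lambda_k\approx1/s$ shows that $H^\pm$ has modulus of continuity $O(s|\log s|^3)$.

Although uniqueness will fail, derivatives obey a uniform estimate. We will use it to remove the errors of an approximate solution.

**Lemma 3.** *Suppose that $r=0$ or that $n^+$ is small enough. Let $w$ be piecewise smooth and vanish near $t=0$, $z=a$ and $z=b$, and on the right if $r=0$. Let $f=\mathcal L_kw$, and suppose $\operatorname{tr}w-h\in\mathcal I_r$ for some $h\in\mathcal C^1([0,T],\mathbb C^4)$. Then, with $C$ independent of $k$,*
$$\sup_t\big(\|\partial_tw\|+\|\partial_zw\|\big)\le C\sup\big(|f|+|\partial_tf|+|\dot h|\big).$$

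*Proof.* We may assume that the supremum on the right is at most $1$. Let $H$ denote the $k$-th medium. The function $\eta=\partial_tw$ solves $\mathcal L_k\eta=\partial_tf$, and $\partial_zw=J(f-H\eta)$. Hence
$$(\partial_t+v\partial_z)w=\zeta+vJf,\qquad\zeta:=(I_2-vJH)\eta.$$
Differentiating the interface condition shows that $\operatorname{tr}\zeta$ stays at bounded distance from $\mathcal I_r$.

Since $(JH)^2=n^2I_2$, we have $(1-n^2v^2)F(\eta)=\zeta^*(J+vH)\zeta$. Put $E=\int(1-n^2v^2)\,\eta^*H\eta\,dz$. The interface term in $\dot E$ is
$$(\zeta^+)^*(J+vH^+)\zeta^+-(\zeta^-)^*(J+vH^-)\zeta^-. \tag{10}$$
By (5), on $\mathcal I_r$ this form is at most $Cn^+|\zeta^+|^2-c|\zeta^-|^2$, with $c,C>0$ independent of $k$ and $n^+$.

If $r>0$, then $|\zeta^+|\le C_r|\zeta^-|$ on $\mathcal I_r$, an observation used in [3] to prove exponential stability. Thus (10) is uniformly negative definite on $\mathcal I_r$ for small $n^+$. If $r=0$, the same holds on the relevant subspace $\mathcal I_0\cap\{\zeta^+=0\}$. Consequently, (10) is bounded above at bounded distance from that subspace. We obtain $\dot E\le C+C\sqrt E$ and $E(0)=0$, which proves the claim. ∎

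### 3.2. An Approximate Solution

Fix $g\in\mathcal C_c^\infty((T-\delta,T))$ with $\delta>0$ small, and let $\hat g$ be its Laplace transform. We construct solutions of the envelope equations
$$X_1A+mB=0,\qquad X_2B-mA=0. \tag{11}$$
For $\operatorname{Re}\sigma>0$, put
$$\mu_k=k^2\sqrt{1-v^2},\quad S_k=\sqrt{\sigma^2+\mu_k^2},\quad \kappa_k=\frac{S_k-v\sigma}{1-v^2},\quad R_k=\frac{\mu_k}{S_k+\sigma}=\frac{S_k-\sigma}{\mu_k},$$
using the principal root. From $2(\operatorname{Re}S_k)^2=|S_k^2|+\operatorname{Re}(S_k^2)$ we get $\operatorname{Re}S_k\ge\operatorname{Re}\sigma$. Hence $\operatorname{Re}\kappa_k\ge\operatorname{Re}\sigma/(1+v)$.

Moreover, $\operatorname{Re}R_k>0$ and $R_k^{-1}-R_k=2\sigma/\mu_k$. These give $|R_k|<1$ and $|1-R_k|\le2|\sigma|/\mu_k$. Since $\sum1/\mu_k<\infty$, the products
$$\Pi_k=\prod_{j\ge k}R_j$$
are holomorphic, are bounded by $1$, and converge pointwise to $1$. This summability expresses that infinitely many reflections take finite time.

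Let $g_k$ be the inverse Laplace transform of $\Pi_k\hat g$. The $g_k$ are bounded in every $\mathcal C^j([0,T])$ and converge uniformly to $g$. Define
$$\theta=\frac1{\rho\sqrt D}\in[D^{-1/2},1),\qquad\Omega_k=(1-v)\lambda_k,\qquad\gamma_k(t)=\theta^kg_k(t)e^{i\Omega_kt}.$$

Fix $k\ge1$. On the left, put $m=-k^2$, $\nu=\lambda_k$ and
$$(A,B)=\frac{\theta^k}{2\pi i}\int_{\operatorname{Re}\sigma=1}\big(\Pi_k,\;D^{-1/2}\Pi_{k+1}\big)\,\hat g(\sigma)e^{\sigma t+\kappa_ky}\,d\sigma.$$
This solves (11), because $X_1$ and $X_2$ multiply the exponential by $(\sigma+S_k)/(1+v)$ and $(\sigma-S_k)/(1-v)$, respectively.

On the right, put $m=0$, $\nu=\Omega_k/(1-nv)$ and
$$A=\theta^k\,\tau(\phi_k^-(vt'))\,g_k(t'),\qquad B=0,\qquad t'=\frac{t-nz}{1-nv}.$$
This also solves (11).

Shifting the contours to the right shows that $g_k=0$ for $t\le T-\delta$, and that the left envelopes vanish for $t+y/(1+v)\le T-\delta$. So for $t\le T$, all envelopes are supported within distance $O(\delta)$ of the point $(vT,T)$. By (9) and $|\kappa_k|\le C(|\sigma|+k^2)$, the envelopes and their first derivatives are $O^*(\theta^k)$, and their second derivatives are $O^*(\lambda_k\theta^k)$.

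Finally, on each side let $q=\phi_{2k}'$ and
$$\Theta(z)=\int_0^z\big(q(s)e^{2in\nu s}-m\big)\,ds,\qquad w_k=G(\phi_{2k})\begin{bmatrix}(A-\Theta B)\,e^{i\nu(t-nz)}\\(B-\overline\Theta A)\,e^{i\nu(t+nz)}\end{bmatrix}.$$

**Lemma 4.** *The functions $w_k$, $\mathcal L_Nw_k$ and $\partial_t\mathcal L_Nw_k$ are $O^*(\theta^k)$, uniformly in $N\ge2k$. Moreover,*
$$\operatorname{tr}w_k=\gamma_k\,\Xi(\phi_k^-(vt))+c_{k+1}-c_k+h_k, \tag{12}$$
*where $c_k=\gamma_k\big(G(\phi_k^-(vt))(0,\rho)^\top,\,0\big)$ and $|h_k|+|\dot h_k|=O^*(\theta^k)$.*

*Proof.* We first show that $\Theta=O^*(\lambda_k^{-1})$. On the left, $m$ cancels the constant term of $qe^{2i\lambda_kz}$. All other frequencies $2(\lambda_k\pm\lambda_j)$ have modulus at least $c\lambda_k$.

On the right, for $r>0$, condition (7) gives $|n\nu\pm\lambda_j|\ge c\lambda_k$ for all $j$. So $(\phi_{2k}^-)'e^{2in\nu z}$ has a primitive of size $O^*(\lambda_k^{-1})$. The remaining factor $\Phi'(\phi_{2k}^-)$ in $q$ has derivative $O^*(1)$, and one integration by parts gives the bound.

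By (4) and (11),
$$\tfrac12G^\top\mathcal L_{2k}w_k=-\begin{bmatrix}(\Theta X_1B+qe^{2in\nu z}\overline\Theta A)\,e^{i\nu(t-nz)}\\(\overline\Theta X_2A-qe^{-2in\nu z}\Theta B)\,e^{i\nu(t+nz)}\end{bmatrix}.$$
This is $O^*(\lambda_k^{-1}\theta^k)$, and its time derivative is $O^*(\theta^k)$. The operator $\mathcal L_N-\mathcal L_{2k}$ is $\partial_t$ times a time-independent matrix of size $O^*(\lambda_k^{-2})$. Since $\partial_t^jw_k=O^*(\lambda_k^j\theta^k)$ for $j\le2$, the first assertion follows.

Without the terms containing $\Theta$, the traces of $w_k$ are
$$G(\phi_{2k}^-)(\gamma_k,\rho\gamma_{k+1})^\top\quad\text{and}\quad G(\phi_{2k}^+)(\tau(\phi_k^-)\gamma_k,0)^\top.$$
Replace $\phi_{2k}$ by $\phi_k$ in the terms with $\gamma_k$, and by $\phi_{k+1}$ in the term with $\gamma_{k+1}$. This gives the main terms of (12). Each replacement error, and each term containing $\Theta$, is a product of two factors. One is $O^*(\lambda_k^{-1})$ with derivative $O^*(1)$, and the other is $O^*(\theta^k)$ with derivative $O^*(\lambda_k\theta^k)$. This proves the bound on $h_k$. ∎

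**Theorem 5.** *Let $r\ge0$ and $l(t)=vt$, where $0<v<1$ and $vT<b$. There is a medium with modulus of continuity $O(s|\log s|^3)$, for which $l$ is subsonic, such that the solutions with $w(\cdot,0)=0$ form an infinite-dimensional space. If $r=0$, one can take $H^+=H^-$.*

*Proof.* Take the medium of Section 3.1. Let $\tilde w_N$ be the piecewise smooth function that vanishes for $t\le T-\delta$ and solves
$$\mathcal L_{2N}\tilde w_N=\sum_{k\le N}\mathcal L_{2N}w_k,\qquad \operatorname{tr}\tilde w_N-\Big(\sum_{k\le N}h_k-c_1\Big)\in\mathcal I_r.$$
For small $\delta$, finite propagation speed shows that it vanishes in a fixed neighborhood of $a$ and $b$.

By Lemmas 3 and 4, $\|\partial_t\tilde w_N\|+\|\partial_z\tilde w_N\|$ is bounded uniformly in $t$ and $N$. In the coordinates $(y,t)$, the one-dimensional Sobolev inequality shows that the $\tilde w_N$ are uniformly $1/2$-Hölder on each side. A subsequence therefore converges uniformly to a function $\tilde w$, which is piecewise in $H^1$ as a function of $(z,t)$.

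The function $\sum_{k\le N}w_k-\tilde w_N$ is annihilated by $\mathcal L_{2N}$. By (8) and (12), its trace lies in $c_{N+1}+\mathcal I_r$, and $c_{N+1}\to0$ uniformly. Since the media also converge uniformly,
$$w:=\sum_{k\ge1}w_k-\tilde w$$
is a solution that vanishes for $t\le T-\delta$.

It remains to recover $g$ from $w$. By (12) and the trace theorem,
$$\operatorname{tr}w=\sum_{j\ge1}\gamma_j\,\Xi(\phi_j^-(vt))+h,\qquad h\in H^{1/2}(0,T).$$
Integrate this against $\chi(t)e^{-i\Omega_kt}$, where $\chi\in\mathcal C_c^\infty((0,T))$. One integration by parts bounds the sum of the terms $j\neq k$ by $O(\lambda_k^{-1})$. The term $h$ contributes $o(\lambda_k^{-1/2})$, because $\Omega^{1/2}\chi e^{-i\Omega t}\to0$ weakly in $H^{-1/2}$ as $\Omega\to\infty$. Since $\theta^k\ge\lambda_k^{-1/2}$, we conclude that
$$\lim_{k\to\infty}\theta^{-k}\int\chi\, e^{-i\Omega_kt}\operatorname{tr}w\,dt=\int\chi\, g\;\Xi(\phi^-(vt))\,dt.$$
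As $\Xi$ never vanishes, linearly independent functions $g$ give linearly independent solutions. ∎

## 4. Failure of the Energy Estimate

The construction above makes the interface almost totally reflecting. To treat an arbitrary active interface, we excite many frequencies on both sides at once. We choose a frequency set that is almost invariant under both Doppler shifts.

### 4.1. An Amplifying Perturbation

**Lemma 6.** *Let $\pi_0$ be active and $K\ge1$. There are a neighborhood $V$ of $\pi_0$ and constants $L,t_0,\varepsilon_0>0$ with the following property. For $\pi=(H^-,H^+,v,r)\in V$ and $0<\varepsilon<\varepsilon_0$, there are real diagonal matrix functions $\Psi^\pm\in\mathcal C_c^\infty((-L,L))$, independent of $r$, and a piecewise smooth $w$ on $\mathbb R\times[0,t_0]$, supported in $|z|<L$ and satisfying (2) on $z=vt$, such that*
$$|\Psi|\le L\varepsilon,\qquad|\Psi'|\le L,\qquad|\nabla w|\le L/\varepsilon,$$
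$$\|w(t_0)\|\ge1,\qquad\|w(0)\|+\int_0^{t_0}\|(H+\Psi)\partial_tw+J\partial_zw\|\,dt\le\frac1K. \tag{13}$$

*Proof.* Let $\delta>0$ be small and write $y=z-vt$.

*Step 1: a growing envelope.* First let $\pi=\pi_0$. Take $\xi$ from the definition of activity, and put $p=G(\phi)^{-1}\xi$ on each side. If $p\ne0$, set
$$\kappa=\frac{n|p|^2}{d_1p_1^2-d_2p_2^2}.$$
Activity gives $\pm\kappa^\pm>0$. The vector $((n-\kappa d_1)p_1,(n+\kappa d_2)p_2)$ is orthogonal to $p$, so it equals $m(-p_2,p_1)$ for some real $m$. This says that $p\,e^{t-\kappa y}$ solves (11). If $p^\pm=0$, take $\kappa^\pm=\pm1$ and $m^\pm=0$.

Normalize $\xi$ so that $\|pe^{-\kappa y}\|=3$. Choose $t_0$ large, and then a smooth cutoff $\chi$ equal to $1$ on a large interval. With $U=\chi(y)e^{t-t_0-\kappa y}$ and $(A,B)=Up$, we obtain
$$\|(A,B)(t_0)\|>2,\qquad\|(A,B)(0)\|+\int_0^{t_0}\|(X_1A+mB,\,X_2B-mA)\|\,dt<\delta. \tag{14}$$

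For $\pi$ near $\pi_0$, keep $\kappa,m,\chi,t_0$ and $\xi_1^\pm$ fixed. Define $\xi_2^\pm$ by (2), and put $p=G(\phi)^{-1}\xi$ as before. By continuity, (14) holds on a compact neighborhood $V'$ of $\pi_0$ on which $v\ne0$.

*Step 2: the frequencies.* Let $D^\pm=d_2^\pm/d_1^\pm$ and
$$\Gamma=\{(D^-)^j(D^+)^k\mid0\le j,k<N\}.$$
Assume for now that these $N^2$ numbers are $P\varepsilon$-separated, where $P$ is large and $P\varepsilon\le1$. On each side, put $\Gamma_1=\Gamma/d_1$ and $\Gamma_2=\Gamma/d_2$. Since $\Gamma_1=D^\pm\Gamma_2$, these sets have at least $N^2-N$ common elements. Define
$$u_1=\frac AN\sum_{\nu\in\Gamma_1}e^{i\nu(t-nz)/\varepsilon},\qquad u_2=\frac BN\sum_{\nu\in\Gamma_2}e^{i\nu(t+nz)/\varepsilon},$$
$$\psi=-\sum_{\nu\in\Gamma_1\cap\Gamma_2}\frac{2\varepsilon m}{\nu}\sin\frac{2n\nu z}\varepsilon,\qquad\Psi=\psi\operatorname{diag}(e^{-2\phi},-e^{2\phi}).$$
The trace of $w=G(\phi)u$ is $N^{-1}e^{t-t_0}\sum_{\Omega\in\Gamma}e^{i\Omega t/\varepsilon}\,\xi$, which lies in $\mathcal I_r$. After multiplication by $\frac12G^\top$, the residual in (13) becomes
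$$(X_1u_1+\psi\,\partial_tu_2,\;X_2u_2+\psi\,\partial_tu_1). \tag{15}$$

*Step 3: the residual.* The implied constants in $O_N(\cdot)$ do not depend on $P$, $\varepsilon$ or $\pi\in V'$. Up to $O_N(\varepsilon)$, the expression (15) consists of three kinds of terms.

1. Each $\nu\in\Gamma_1\cap\Gamma_2$ gives $N^{-1}(X_1A+mB)e^{i\nu(t-nz)/\varepsilon}$ in the first component and $N^{-1}(X_2B-mA)e^{i\nu(t+nz)/\varepsilon}$ in the second.
2. In each component, at most $N$ unpaired frequencies give the same terms with $m$ replaced by $0$.
3. The other terms in component $j$ have the form $\beta e^{i\vartheta}$. Here $\beta$ is an $O_N(1)$ multiple of $U$, and $\vartheta$ is linear with $\ell:=X_j\vartheta=2n(\nu\pm\nu')/\varepsilon\neq0$ for some $\nu,\nu'\in\Gamma_{3-j}$. Thus $|\ell|\ge c_NP$.

For each term of the third kind, add to $u_j$ the corrector
$$\frac{i\beta}{\ell}\,e^{i\vartheta}\big(1-e^{-i\ell y/(X_jy)}\big),$$
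noting that $X_1y=d_1$ and $X_2y=-d_2$. It vanishes at the interface and has size $O_N(1/P)$. Its gradient is $O_N(1/(P\varepsilon))$, and $X_j$ maps it to $-\beta e^{i\vartheta}+O_N(1/P)$. Since $\psi=O_N(\varepsilon)$, the correctors remove the terms of the third kind with a total error $O_N(1/P)$.

Within each component, integration by parts in $z$ on either side shows that waves with distinct $\nu$ are orthogonal up to $O_N(1/P)$. Hence $\|u(t)\|=\|(A,B)(t)\|+O_N(P^{-1/2})$. By (14), the sum of $\|u(0)\|$ and the integrated norm of the residual is at most
$$\delta+CN^{-1/2}+O_N(P^{-1/2}+\varepsilon),$$
with $C$ independent of $N$. Choose $\delta$, $N$, $P$ and $\varepsilon_0$ in this order. After multiplying $w$ by a constant depending only on $\pi_0$, we obtain (13).

*Step 4: separation.* Let $V$ be a compact neighborhood of $\pi_0$ in the interior of $V'$. The assumption of Step 2 holds if
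$$|j\log D^-+k\log D^+|\ge C_NP\varepsilon\qquad\text{for all }(j,k)\ne0,\ |j|,|k|<N.$$
For $k=0$ this is true for small $\varepsilon$. The derivative of $\log D^+$ with respect to $n^+$ is $2v/(1-(n^+v)^2)$, which is bounded away from zero. So the values of $n^+$ violating one of the other conditions have measure $O_N(P\varepsilon)$.

We can therefore achieve separation by changing $n^+$ by $O_N(P\varepsilon)$. Apply Steps 2 and 3 to the changed parameter, and include the change of $H^+$ in $\Psi^+$. Finally, multiply $\Psi^\pm$ by a fixed cutoff equal to $1$ on the support of $w$, and take $L$ large. ∎

This construction survives rescaling and errors of order $\varepsilon$.

**Lemma 7.** *In Lemma 6, there is a $c>0$, independent of $\pi$ and $\varepsilon$, with the following property. Let $\tilde H$ be a medium, $l$ a motion, $h>0$ and $z_*=l(t_*)$. Suppose that*
$$|\tilde H(z_*+hz)-H-\Psi(z)|\le c\varepsilon\quad(|z|\le2L),\qquad|\dot l(t_*+ht)-v|\le c\varepsilon\quad(0\le t\le t_0),$$
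*where the arguments lie in $(a,b)$ and $[0,T]$, respectively. Then (3) can hold for $\tilde H$, $l$ and $r$ only with $C\ge K/2$.*

*Proof.* Put $\Delta(t)=(l(t_*+ht)-z_*)/h-vt$ and
$$\tilde w(z_*+hz,t_*+ht)=w(z-\Delta(t),t).$$
This function satisfies (2) along $l$. We have $|\dot\Delta|\le c\varepsilon$ and $|\Delta|\le c\varepsilon t_0$. By the bounds on $\Psi'$ and $\nabla w$, the function $h\mathcal L\tilde w$ differs from the translated residual in (13) by $O(c)$. For small $c$, the bound $1/K$ in (13) therefore becomes at most $2/K$. Both sides of (3) scale by $h^{1/2}$. ∎

### 4.2. Sharpness of the Sufficient Conditions

We first show that Proposition 2(i) cannot be improved in terms of moduli of continuity.

**Theorem 8.** *Let $l(t)=vt$, where $0<v<1$ and $vT<b$. Let $\omega$ be a concave modulus of continuity with $\omega(s)/s\to\infty$ as $s\to0$. There is a medium with modulus $\omega$, smooth away from $z=0$ and arbitrarily close to $H^\pm=I_2$ in the uniform norm, for which the energy estimate fails for every $r\ge0$. Moreover, for every $r\ge0$ and $M>0$, there is a piecewise smooth solution on some interval $[s,t]\subset[0,T]$ with $\|w(t)\|>M\|w(s)\|$.*

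*Proof.* By Lemma 1, $(I_2,I_2,v,r)$ is active for all $r\ge0$. For each $K\in\mathbb N$, countably many of the neighborhoods from Lemma 6 cover these parameters. Enumerate all the resulting constructions, for all $K$, by $j\ge1$.

Put $z_j=2^{-j}vT$, and choose $h_j>0$ with $(2L_j+2t_{0,j})h_j\le z_j/10$. Define
$$H^\pm(z)=I_2+\sum_j\Psi_j^\pm\Big(\frac{z-z_j}{h_j}\Big).$$
The summands have disjoint supports, and the $j$-th has modulus of continuity $\min(2L_j\varepsilon_j,L_js/h_j)$. For small $\varepsilon_j$, this is at most $2^{-j}\omega(s)$ for all $s$. We can also make the sum uniformly as small as we like, and we assume $H^\pm\ge\frac12I_2$. Lemma 7, applied at the times $z_j/v$, shows that (3) fails for every $r$.

For the last claim, consider the time interval of length $h_jt_{0,j}$ starting at $z_j/v$. Solutions starting during this interval from data supported in $|z-z_j|<L_jh_j$ remain in $|z-z_j|\le z_j/10$, where the medium is smooth. If none of them were amplified by more than $M$, Duhamel's formula would give (3) with $C=2M$ for the function used in Lemma 7. This is false when $K>4M$. By density, the amplified data can be chosen smooth and zero near the interface. ∎

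**Corollary 9.** *Let $l$ be any non-constant motion and $r\ge0$. There is a medium with modulus $O(s|\log s|^3)$ for which uniqueness fails on some interval $[0,t_2]\subset[0,T]$. For every $\omega$ as in Theorem 8, there is a medium with modulus $O(\omega)$ for which the energy estimate fails. In both cases, $l$ is subsonic.*

*Proof.* After a reflection, $\dot l>0$ on some $[t_1,t_2]$. Extend this part of $l$ to a $\mathcal C^2$ diffeomorphism $\tilde l$ of $\mathbb R$ with derivative at least $c>0$, and put $\Lambda(z)=\tilde l(t_1+z/v)$. The change of variables
$$\tilde w(\Lambda(z),t_1+t)=w(z,t),\qquad\tilde H(\Lambda(z))=H(z)/\Lambda'(z)$$
preserves (1) and (2), and maps the line $z=vt$ to the graph of $l$ over $[t_1,t_2]$.

Apply it to the media of Theorems 5 and 8, which are defined on all of $\mathbb R$, with $T=t_2-t_1$. The moduli are preserved up to constants, since $\Lambda'$ is locally Lipschitz. As $\Lambda'\ge c/v$, the whole motion is subsonic for small $v$. ∎

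So far the medium has depended on the motion. In rougher classes, a single medium works for all active motions. Let $\mathcal M_\alpha$ be the set of media in the closure of $\mathcal C^\infty$ in the Hölder space $\mathcal C^\alpha([a,b])$. It is an open subset of a Banach space of pairs of diagonal matrix functions, and hence a Baire space.

**Theorem 10.** *Let $0\le\alpha<1/2$. Every medium in a residual subset of $\mathcal M_\alpha$ has the following property. For every $r\ge0$ and every subsonic motion, the energy estimate fails if the motion is active at some time, and holds if it is strictly passive at all times.*

*Proof.* The second claim is Proposition 2(ii). For each $K\in\mathbb N$, cover the active parameters by countably many relatively open boxes $\mathcal H\times(v_1,v_2)\times\mathcal R$. We require that $0\notin[v_1,v_2]$ and that the closure of each box lies in a neighborhood from Lemma 6.

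Fix $K$, one such box, an integer $M$, and a compact interval $Y\subset(a,b)$ with distinct rational endpoints. Call a motion a *crossing* if, during some time interval, it traverses $Y$ with $v_1<\dot l<v_2$ and $|\ddot l|\le M$. Let $\mathcal B$ consist of the media that take values in $\mathcal H$ on $Y$ and satisfy (3) with $C=K/4$ for some crossing, some $r\in\mathcal R$ and some boundary conditions.

By Lemma 1, the active times of a motion form a relatively open subset of $[0,T]$. So every medium violating the first claim lies in one of these countably many sets $\mathcal B$. It suffices to show that each $\mathcal B$ is nowhere dense.

Any open set meeting $\mathcal B$ contains a smooth medium $H$ with values in $\mathcal H$ on $Y$. Let $Y'$ be the middle third of $Y$, and let $\bar v:Y'\to[v_1,v_2]$ be an affine bijection. Place points $z_j$ throughout $Y'$ with spacing $4Lh$, where $h$ is small.

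For any crossing, $\dot l-\bar v(l)$ has opposite signs at the two ends of $Y'$, so it vanishes somewhere. The nearest grid point $z_j$ is reached at a time $t_*$ within $O(h)$ of that instant. Therefore
$$|\dot l(t_*+ht)-\bar v(z_j)|\le C_0h\quad(0\le t\le t_0),\qquad|H(z_j+hz)-H(z_j)|\le C_0h\quad(|z|\le2L),$$
with $C_0$ independent of $h$ and of the crossing.

Take $\varepsilon=(C_0+1)h/c$, with $c$ from Lemma 7. Let $\Psi_j$ be the perturbation from Lemma 6 for $(H^-(z_j),H^+(z_j),\bar v(z_j),r)$. It does not depend on $r\in\mathcal R$. Put
$$H_h(z)=H(z)+\sum_j\Psi_j\Big(\frac{z-z_j}h\Big).$$
The sum has uniform norm $O(h)$ and Lipschitz constant $O(1/h)$. Its $\mathcal C^\alpha$ norm is therefore $O(h^{1-2\alpha})$, so $H_h$ lies in the given open set for small $h$. By Lemma 7, no medium within uniform distance $h$ of $H_h$ belongs to $\mathcal B$. Thus $\mathcal B$ is nowhere dense. ∎

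## 5. Example: Acoustic Waveguides with a Moving Membrane

For the waveguides considered in [3], the components of $w$ are the pressure and the velocity. We have $H=\operatorname{diag}(1/B,\rho_0)$, with bulk modulus $B$ and mass density $\rho_0$. The membrane has resistance $R_I=1/r$.

**Uniqueness.** Let $r=0$ and $l(t)=t/3$, so that $D=2$. On both sides, take
$$B(z)=\rho_0(z)=\exp\Big(-2\sum_{k\ge1}k^22^{-k}\sin(2^{k+1}z)\Big).$$
With the boundary conditions of [3], all frozen systems generate contraction semigroups in the same norm. The family of generators is therefore Kato stable. Nevertheless, the proof of Theorem 5 gives nonzero sound fields that emerge from rest.

**Energy estimate.** Let $0<R_I<\infty$. As $v\to0$, the endpoints of $I^\pm$ are $O(|v|)$ and $2B^\pm/|v|+O(|v|)$. Suppose that $B^+<B^-$ on $[a,b]$. By Lemma 1, every sufficiently slow motion with $\dot l>0$ is strictly passive. It satisfies the energy estimate even if the coefficients are merely continuous. The same path traversed backwards is active. For the generic media of Theorem 10 with $B^+<B^-$, a slow membrane can thus advance only into the more compressible fluid without losing the estimate.

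A vibrating membrane $l(t)=\delta\sin t$, $0\le t\le\pi$, passes each point of $(0,\delta)$ with two opposite velocities. By Lemma 1(iii), it is active at some time. For every medium in the residual set of Theorem 10, it violates the energy estimate for all $r\geq0$, however small $\delta>0$ is.

## 6. Conclusions

The well-posedness theorem of [3] for bounded densities does not extend to the transmission problem for any non-constant $\mathcal C^2$ motion. For diagonal densities and subsonic motions, the energy estimate is restored by Lipschitz regularity or by strict passivity of the moving interface. The first condition is optimal among moduli of continuity. The second is optimal for generic media in $\mathcal M_\alpha$, $\alpha<1/2$, up to borderline cases.

Three questions remain open. Theorem 10 does not decide motions that are never active but fail to be strictly passive, either at an instant of rest or because the intervals in Lemma 1 share an endpoint. We do not know whether its exponent $1/2$ can be raised. Finally, the modulus $s|\log s|^3$ in Theorem 5 is not claimed to be optimal for uniqueness.
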